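# A Short Proof of Uniform Recovery for Generalized Hard Thresholding Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Bouchot's theorem that the ($f$-HTP) algorithms robustly recover all $s$-sparse vectors within $4s$ iterations. The energy carried by the indices that the algorithm misses is halved every three iterations, and a sum over a subset of $s$ positive numbers cannot be halved $s$ times without vanishing. No ordering or partition of the support is needed. The proof yields better constants under a restricted isometry condition of lower order. A variant yields the optimal worst-case number of iterations.

## 1 Compressive Sensing and the Number of Iterations

We consider the recovery of an $s$-sparse vector $\mathbf x\in\mathbb C^N$ from measurements $\mathbf y=\mathbf A\mathbf x+\mathbf e\in\mathbb C^m$. Under a restricted isometry condition, the error of Hard Thresholding Pursuit (HTP) decays geometrically down to the noise level [Fou11]. The iteration count that follows directly depends on the dynamic range of $\mathbf x$. A count depending only on $s$ was obtained in [BFH16] for (HTP) and its graded version (GHTP), and was extended in [Bou14] to the family ($f$-HTP). Our purpose is to derive that last result from a one-step estimate and a counting argument.

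Section 2 recalls the algorithms and the known proofs, and then establishes these two ingredients. The theorem is deduced in Section 3.1. Section 3.2 is a complement on the optimal number of iterations.

The notation is as follows.

- $S$ is the support of $\mathbf x$, with $|S|\le s$, and $x_s^*$ is the $s$-th largest modulus of an entry of $\mathbf x$. Thus $|x_j|\ge x_s^*$ for all $j\in S$.
- $\mathbf v_T$ agrees with $\mathbf v$ on $T$ and vanishes elsewhere. The matrix $\mathbf A_T$ consists of the columns of $\mathbf A$ indexed by $T$.
- $\|\cdot\|$ is the Euclidean norm, and $\mathbf E:=\mathbf I-\mathbf A^*\mathbf A$.
- $\delta_k$ is the least $\delta\geq 0$ such that $\big|\|\mathbf A\mathbf v\|^2-\|\mathbf v\|^2\big|\le\delta\|\mathbf v\|^2$ for all $k$-sparse $\mathbf v$.

If $|U|\le k$, the eigenvalues of $\mathbf A_U^*\mathbf A_U$ lie in $[1-\delta_k,1+\delta_k]$ by definition. Hence, for $\mathbf v$ supported in $U$,

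$$
\|(\mathbf E\mathbf v)_U\|\le\delta_k\|\mathbf v\|,\qquad \|(\mathbf A^*\mathbf e)_U\|\le\sqrt{1+\delta_k}\,\|\mathbf e\|. \tag{1}
$$

## 2 ($f$-HTP) and its Missed Indices

### 2.1 Previous Results

Let $f:\{1,2,\dots\}\to\{0,\dots,N\}$ be non-decreasing and eventually at least $s$. Let $n_0\ge1$ be the first integer with $f(n_0)\ge s$. Starting from $S^0=\emptyset$ and $\mathbf x^0=\mathbf 0$, the ($f$-HTP) algorithm computes

$$
\begin{aligned}
S^n&:=\{\text{indices of } f(n) \text{ largest entries of } |\mathbf x^{n-1}+\mathbf A^*(\mathbf y-\mathbf A\mathbf x^{n-1})|\},\\
\mathbf x^n&:=\operatorname{argmin}\{\|\mathbf y-\mathbf A\mathbf z\|:\ \operatorname{supp}(\mathbf z)\subseteq S^n\},
\end{aligned}
$$

with ties broken arbitrarily. The choices $f(n)=s$ and $f(n)=n$ give (HTP) and (GHTP). The result to be proved is the following.

**Theorem 1** ([Bou14, Theorem 2]) *There are constants $c\le4$, $d\le2.45$, $\gamma\ge0.079$ and a number of iterations $\bar n\le cs$ with the following property. If $\delta_{2f(\bar n)+n_0}\le1/3$, then*

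$$\|\mathbf x-\mathbf x^{\bar n}\|\le d\|\mathbf e\|$$

*for every $s$-sparse $\mathbf x$ and every $\mathbf e$ with $\|\mathbf e\|\le\gamma x_s^*$.*

Two points in this statement need comment.

First, the order of the isometry constant appears in [Bou14] both as $2f(\bar n)+n_0$, with the convention $n_0=0$ for (HTP), and as $2f(\bar n)+s$. We work at order $2f(\bar n)$, which covers both.

Second, the bound $\bar n\le4s$ tacitly assumes that $f$ reaches $s$ early enough. All the functions listed with the theorem in [Bou14, Table 1] have $n_0\le s$. Our statements hold for every $f$ and display the dependence on $n_0$. Remark 2 determines the values of $n_0$ for which $4s$ iterations can be guaranteed.

The proof indicated in [Bou14] is that of [BFH16], which has three stages:

1. The error is shown to decay geometrically.
2. A lemma bounds the number of iterations needed to capture the next $q$ largest entries of $\mathbf x$ once the $p$ largest have been captured, taking the accumulated noise into account.
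3. The sorted support is partitioned into blocks of comparable entries. The lemma is applied inductively to the blocks, and the resulting logarithmic waiting times are summed and estimated.

A decomposition by magnitude was used earlier for CoSaMP [NT09, Appendix B]. A linear iteration count for Subspace Pursuit is in [DM09]. The sharper counts of [SC14] for these two algorithms reuse the partition of [BFH16].

We keep a version of the first stage and replace the other two by Lemma 2 below. Measuring progress by the norm of the missed entries goes back to [DM09] and is also done in [SC14]. Our treatment of the thresholding step and of the normal equations follows [Fou11]. Lemma 2 is an elementary fact known in combinatorial optimization, where geometric sequences of subset sums control the discrete Newton method; see [GGJ17, Had23]. The contribution here is to absorb the noise so that this fact applies directly, and to split the one-step estimate so that order $2f(\bar n)$ suffices.

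### 2.2 First Results

Denote the set of missed indices and the norm of $\mathbf x$ on it by

$$M^n:=S\setminus S^n,\qquad u_n:=\|\mathbf x_{M^n}\|.$$

Note that either $u_n=0$ or $u_n\ge x_s^*$.

#### 2.2.1 Geometric Decay

Fix $n\ge n_0-1$, and put $M:=M^{n+1}$ and $W:=S^{n+1}\setminus S$. The vector thresholded at iteration $n+1$ is $\mathbf x+\mathbf h$, where

$$\mathbf h:=\mathbf x^n-\mathbf x+\mathbf A^*(\mathbf y-\mathbf A\mathbf x^n)=\mathbf E(\mathbf x^n-\mathbf x)+\mathbf A^*\mathbf e .$$

The indices in $W$ are selected and those in $M$ are not. Moreover $|W|\ge|M|$, because $f(n+1)\ge s$. Hence $\|(\mathbf x+\mathbf h)_M\|\le\|(\mathbf x+\mathbf h)_W\|=\|\mathbf h_W\|$, and so

$$u_{n+1}\le\|\mathbf h_M\|+\|\mathbf h_W\|. \tag{2}$$

**Lemma 1** *If $n\ge n_0-1$ and $\delta_{2f(n+1)}\le1/3$, then*

$$u_{n+1}\le\frac{u_n}{\sqrt2}+\sqrt6\,\|\mathbf e\|.$$

*Proof.* The union of any two of the sets $S$, $S^n$, $S^{n+1}$ has at most $2f(n+1)$ elements, so (1) applies to it with the constant $1/3$.

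Let $\mathbf p$ and $\mathbf q$ be the vectors supported in $S^n$ such that $\mathbf A\mathbf p$ and $\mathbf A\mathbf q$ are the orthogonal projections of $\mathbf A\mathbf x_{M^n}$ and $\mathbf e$ onto the range of $\mathbf A_{S^n}$. (Both are zero if $S^n=\emptyset$.) Since the least-squares solution is linear in the data, $\mathbf x^n=\mathbf x_{S^n}+\mathbf p+\mathbf q$.

The vector $\mathbf A^*\mathbf A(\mathbf p-\mathbf x_{M^n})$ vanishes on $S^n$, so $\mathbf p=(\mathbf E(\mathbf p-\mathbf x_{M^n}))_{S^n}$. By (1) on $S\cup S^n$, we get $9\|\mathbf p\|^2\le\|\mathbf p\|^2+u_n^2$. Also $\sqrt{2/3}\,\|\mathbf q\|\le\|\mathbf A\mathbf q\|\le\|\mathbf e\|$. Thus

$$\|\mathbf p+\mathbf q\|\le\frac{u_n}{\sqrt8}+\sqrt{\frac32}\,\|\mathbf e\|.$$

Now write $\mathbf h=\mathbf g+\mathbf E(\mathbf p+\mathbf q)$ with $\mathbf g:=\mathbf A^*\mathbf e-\mathbf E\mathbf x_{M^n}$. Since $M$ and $W$ are disjoint, (2) gives

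$$u_{n+1}\le\sqrt2\,\|\mathbf g_{M\cup W}\|+\|(\mathbf E(\mathbf p+\mathbf q))_M\|+\|(\mathbf E(\mathbf p+\mathbf q))_W\|.$$

Apply (1) to these three terms, on $S\cup S^{n+1}$, $S^n\cup S$ and $S^n\cup S^{n+1}$ respectively. This yields

$$
u_{n+1}\le\sqrt2\left(\frac{u_n}3+\sqrt{\frac43}\,\|\mathbf e\|\right)+\frac23\left(\frac{u_n}{\sqrt8}+\sqrt{\frac32}\,\|\mathbf e\|\right)=\frac{u_n}{\sqrt2}+\sqrt6\,\|\mathbf e\|.\qquad\square
$$

#### 2.2.2 Preparatory Lemma

The sets in the next lemma need not be nested. This matters because the algorithm may discard a correct index.

**Lemma 2** *If $T_0,\dots,T_s\subseteq S$ satisfy $\|\mathbf x_{T_{i+1}}\|^2\le\frac12\|\mathbf x_{T_i}\|^2$ for $0\le i<s$, then $T_s=\emptyset$.*

*Proof.* Otherwise all these norms are positive, and for each $i$

$$\sum_{j>i}\|\mathbf x_{T_j}\|^2\le(1-2^{i-s})\|\mathbf x_{T_i}\|^2<\|\mathbf x_{T_i}\|^2 .$$

So each $T_i$ contains an index that belongs to no later $T_j$. This gives $s+1$ distinct elements of $S$, a contradiction. $\square$

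## 3 Uniform Recovery via ($f$-HTP)

### 3.1 General Results

**Theorem 2** *Let $\bar n\ge n_0+3s-1$ and suppose that*

$$\delta_{2f(\bar n)}\le\frac13 .$$

*Then, for every $s$-sparse $\mathbf x\in\mathbb C^N$ and every $\mathbf e\in\mathbb C^m$ with $\|\mathbf e\|\le0.08\,x_s^*$, the iterates of ($f$-HTP) satisfy*

$$S\subseteq S^{\bar n}\qquad\text{and}\qquad\|\mathbf x-\mathbf x^{\bar n}\|\le\sqrt{3/2}\,\|\mathbf e\|.$$

*Proof.* Let $n_0-1\le n<\bar n$. If $u_{n+1}>0$, then $\sqrt6\,\|\mathbf e\|\le x_s^*/5\le u_{n+1}/5$, and Lemma 1 gives $\frac45u_{n+1}\le u_n/\sqrt2$. Hence, whether or not $u_{n+1}$ vanishes,

$$u_{n+1}^2\le\tfrac{25}{32}\,u_n^2 .$$

Since $(25/32)^3=15625/32768<1/2$, Lemma 2 applies to the sets $T_i:=M^{\bar n-3(s-i)}$, $0\le i\le s$. It shows that $M^{\bar n}=\emptyset$, that is, $S\subseteq S^{\bar n}$.

It follows that $\mathbf A(\mathbf x^{\bar n}-\mathbf x)$ is the orthogonal projection of $\mathbf e$ onto the range of $\mathbf A_{S^{\bar n}}$. Therefore

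$$\sqrt{1-\delta_{f(\bar n)}}\;\|\mathbf x^{\bar n}-\mathbf x\|\le\|\mathbf A(\mathbf x^{\bar n}-\mathbf x)\|\le\|\mathbf e\|, \tag{3}$$

which gives the error bound. $\square$

When $n_0\le s+1$, we may take $\bar n=n_0+3s-1\le4s$. This proves Theorem 1, under either form of its hypothesis, with

$$c=4,\qquad d=\sqrt{3/2}<1.23,\qquad\gamma=0.08 .$$

**Remark 1** If $\mathbf e=\mathbf 0$, Lemma 1 halves $u_n^2$ at every iteration, so $\bar n\ge n_0+s-1$ suffices. In particular, (HTP) recovers every $s$-sparse vector from exact measurements in $s$ iterations when $\delta_{2s}\le1/3$.

### 3.2 The Case of Order $2f(\bar n)+s$

At the larger order $2f(\bar n)+s$, the count $n_0+s-1$ also holds in the presence of noise.

**Proposition 1** *Let $\bar n\ge n_0+s-1$ and suppose that $\delta_{2f(\bar n)+s}\le\delta$, where $0<\delta\le1/\sqrt5$. If $\mathbf x$ is $s$-sparse and*

$$\|\mathbf e\|\le\gamma x_s^*,\qquad\gamma:=\frac{1-\sqrt5\,\delta}{\sqrt{2+2\delta}},$$

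*then $S\subseteq S^{\bar n}$ and $\|\mathbf x-\mathbf x^{\bar n}\|\le\|\mathbf e\|/\sqrt{1-\delta}$.*

*Proof.* Let $n_0-1\le n<\bar n$ with $u_{n+1}>0$. Take $\mathbf h$ as in Section 2.2.1 and put $\eta:=\|\mathbf h_{S\cup S^n\cup S^{n+1}}\|$. By (2), $x_s^*\le u_{n+1}\le\sqrt2\,\eta$. Then (1) gives

$$\eta\le\delta\|\mathbf x^n-\mathbf x\|+\sqrt{1+\delta}\,\|\mathbf e\|\le\delta\|\mathbf x^n-\mathbf x\|+(1-\sqrt5\,\delta)\eta ,$$

so $\sqrt5\,\eta\le\|\mathbf x^n-\mathbf x\|$. By the normal equations, $\mathbf h$ agrees with $\mathbf x^n-\mathbf x$ on $S^n$. Hence

$$5\eta^2\le\|\mathbf x^n-\mathbf x\|^2=\|\mathbf h_{S^n}\|^2+u_n^2\le\eta^2+u_n^2 ,$$

and $u_{n+1}^2\le2\eta^2\le u_n^2/2$. The bound $u_{n+1}^2\le u_n^2/2$ is trivial if $u_{n+1}=0$. Apply Lemma 2 to $T_i:=M^{\bar n-s+i}$ and conclude by (3). $\square$

**Table 1** Guarantees when the isometry constant of the indicated order is at most $1/3$

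| | (HTP): iterations, order | (GHTP): iterations, order | $d$ | $\gamma$ |
|---|---|---|---|---|
| As stated in [Bou14] | $3s,\ 3s$ | $4s,\ 9s$ | $2.45$ | $0.079$ |
| Theorem 2 | $3s,\ 2s$ | $4s-1,\ 8s-2$ | $1.23$ | $0.08$ |
| Proposition 1 | $s,\ 3s$ | $2s-1,\ 5s-2$ | $1.23$ | $0.155$ |

The count $n_0+s-1$ cannot be lowered in general. The following example adapts the tridiagonal construction used in lower bounds for first-order methods [Nes04]. Take $m=N=2s$, $0<t<1$, $\mathbf e=\mathbf 0$, and

$$(\mathbf A\mathbf v)_i=v_i-tv_{i-1}\quad(v_0:=0),\qquad\mathbf x=(0,\dots,0,1,t,\dots,t^{s-1}).$$

All the isometry constants are at most $2t+t^2$, which can be made arbitrarily small. The vector $\mathbf y$ is the $(s+1)$-st basis vector, and $\mathbf A^*\mathbf A$ is tridiagonal.

Run (HTP) with ties broken in favour of smaller indices. If $S^n\subseteq\{1,\dots,s+n\}$, then the next vector to be thresholded vanishes beyond position $s+n+1$, so $S^{n+1}\subseteq\{1,\dots,s+n+1\}$. By induction, the index $2s\in S$ is not selected before iteration $s$. If $f(n)=0$ for $n<n_0$ and $f(n)=s$ afterwards, recovery therefore takes at least $n_0+s-1$ iterations.

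**Remark 2** If $s+1<n_0\le3s+1$, both forms of the hypothesis of Theorem 1 imply $\delta_{2f(\bar n)+s}\le1/3$. Proposition 1 then applies with $\bar n=n_0+s-1\le4s$. So Theorem 1 holds for every $f$ with $n_0\le3s+1$. The example shows that it can fail for each larger value of $n_0$.

## 4 Conclusion

Uniform recovery via ($f$-HTP) rests on two observations. As long as an index is missed, the noise is a small fraction of the missed norm, so this norm contracts with no additive term. Its square is a subset sum of at most $s$ positive numbers, so it vanishes after $s$ halvings. The second observation does not involve the algorithm, and it gives an iteration count linear in $s$ for any pursuit method whose missed norm contracts by a fixed factor.
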